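# Matching Observations to Unknown Distributions: The Oracle Risk from Unlabeled Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shuffled batch contains exactly $n$ independent draws from each of $k$ distributions, and every draw must be matched to its source. We study this problem when the distributions are unknown and the only training data are $T$ independent unlabeled batches. The benchmark is the minimax fraction of mismatches of an oracle that knows the distributions. Our main result is that if the batch laws of two models are within $(2n)^{-C/\varepsilon^{20}}$ in total variation, then, after one renaming of the sources, every matching rule has the same risk in both models up to $\varepsilon$. The bound does not depend on $k$ or on the sample space, and it needs no separation. Consequently, for distributions from a known family of size $L$, a computationally inefficient estimator comes within $\varepsilon$ of the oracle using $(2n)^{O(\varepsilon^{-20})}k\log L$ batches. On finite alphabets, an algorithm that runs in polynomial time for fixed $\varepsilon$ comes within $\varepsilon+\sqrt{\log(en)/(2n)}$. Finally, for fixed $k\ge3$, a fixed alphabet of at least $2k$ letters and $n\to\infty$, the oracle risk is uniformly attainable if and only if $T/n^{k-2}\to\infty$.

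## I. Introduction

Consider $k$ sources, each of which emits $n$ independent observations per round. The $N=nk$ observations of a round arrive as one shuffled batch, and the task is to say which source produced each of them. Chewi, Yang, Ghosh, Parekh and Ramchandran [1] studied this problem for known source distributions. They computed the maximum likelihood estimator (MLE) by a sparsified Hungarian algorithm and bounded its mismatches under a separation condition. As they point out, knowing the distributions makes their problem easier than clustering. We show that unlabeled batches from earlier rounds can replace this knowledge, with no separation and with arbitrarily small loss of accuracy.

Pooling the batches reveals only the average of the distributions, so the information must come from the exact counts. The obvious plan is to estimate the distributions and then imitate the oracle, but it meets two obstacles. First, even for $n=1$, no fixed polynomial in $k$ bounds the number of batches needed for estimation at every fixed accuracy. Second, the oracle uses ratios of permanents that depend on the whole batch, so small errors in the $k$ distributions might accumulate.

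Our main result, Theorem 2, avoids both obstacles. It says that the law of an unlabeled batch determines the risk of every matching rule, with a modulus of continuity that depends only on $n$. Any accurate fit of the model to the batches therefore gives a nearly optimal rule, even when it gets the individual distributions wrong. For fixed $n$ and accuracy, $O(k\log L)$ batches suffice if the sources lie in, or close enough to, a known family of size $L$ (Theorem 3). At fixed accuracy, every class that is learnable in total variation from polynomially many labeled draws can be matched from polynomially many unlabeled batches (Corollary 1).

These estimators are not efficient. On finite alphabets, Theorem 1 gives an algorithm that is polynomial at fixed accuracy and loses an additional $O(\sqrt{\log(en)/n})$. This term vanishes in the large-$n$ regime emphasized in [1]. For that regime, with $k\ge3$ and an alphabet of at least $2k$ letters both fixed, Theorem 4 finds the sharp threshold $n^{k-2}$ for the number of batches. Our exponents in $\varepsilon$ are large and have not been optimized, but Theorem 4 shows that the exponent of $n$ must grow polynomially in $1/\varepsilon$. Attaining the oracle risk efficiently for small $n$ is not resolved here.

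We now compare with earlier work. Results on sequence matching and planted matching assume a known model or training sequences grouped by source [1]–[4]. Identification from anonymous tuples has been studied for unordered pairs [5] and auctions [6]. Work on Poisson multinomial distributions [7] learns the batch law itself. Vandermeulen and Scott [8] identify nonparametric mixtures from groups of $2k-1$ draws known to share a component. We use their Hilbert space view of moment tensors, but only to an order independent of $k$. The closest learning result is that of Brahmbhatt, Saket and Raghuveer [9]. They learn a halfspace under a Gaussian distribution from bags with fixed label counts, including balanced bags, using covariances within a bag. To our knowledge, no earlier result attains the oracle matching risk for arbitrary overlapping distributions with polynomial dependence on $k$.

### A. Organization of the Paper

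Section II defines the problem. Section III constructs the moment estimator used throughout and gives the algorithm. The statistical guarantees are stated in Subsection IV-A, illustrated in Subsection IV-B and proved in Subsection IV-C.

### B. Notation

We write $[m]=\{1,\dots,m\}$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to universal positive constants. Logarithms are natural. The total variation norm of a signed measure is $\|\cdot\|_1$.

## II. Matching Observations to Unknown Distributions

### A. Setting & Notation

Let $P=(P_1,\dots,P_k)$ be distributions on a standard Borel space $\mathcal X$. Let $\Theta$ be the set of maps $[N]\to[k]$ that take each value $n$ times. A *batch* consists of independent $X_i\sim P_{\theta^*(i)}$, $i\in[N]$, for a hidden $\theta^*\in\Theta$. We always shuffle a batch before using it, so $\theta^*$ may be taken uniform.

A *rule* is a possibly randomized map $\psi:\mathcal X^N\to[k]^N$. Its risk and the *oracle risk* are
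$$R_P(\psi)=\frac1N\sum_{i=1}^N\Pr\{\psi_i(X)\ne\theta^*(i)\},\qquad R_P^*=\min_\psi R_P(\psi).$$
By symmetry, $R_P^*$ is the minimax risk over $\Theta$ when $P$ is known. In particular, it is at most the risk of the MLE.

A learner sees $T$ independent batches without labels and outputs a rule for future batches. The names of the sources cannot be identified, so the *regret* of a rule is
$$\min_\pi R_P(\pi\circ\psi)-R_P^*,$$
where $\pi$ ranges over permutations of $[k]$. One permutation must serve for all future batches.

For finite signed measures $\mu,\nu$ on multisets of points, let $\mu\nu$ be the image of $\mu\otimes\nu$ under multiset union. This product is commutative and bilinear, and $\|\mu\nu\|_1\le\|\mu\|_1\|\nu\|_1$. The *batch law* is $\mathbb P=\prod_jP_j^n$. Let $F_j$ be the same product with one factor $P_j$ removed.

Let $\psi^j(x,\mathbf y)$ be the probability that a distinguished point $x$ receives label $j$ when it is shuffled together with the multiset $\mathbf y$. Then
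$$1-R_P(\psi)=\frac1k\sum_j\iint\psi^j(x,\mathbf y)\,P_j(dx)\,F_j(d\mathbf y).\tag{1}$$

We take densities $p_j$ with respect to a finite measure $\sigma\ge\sum_jP_j$, so that $\sum_jp_j\le1$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\sigma)$ and its tensor powers. Jensen's inequality gives
$$\|p_j\|\le1,\qquad\sum_j\langle p_j,f\rangle^2\le\|f\|^2.\tag{2}$$
For any finite family of functions $u_j$, Cauchy–Schwarz gives
$$\int\max_j|u_j|\,d\sigma\le\Big(\sigma(\mathcal X)\sum_j\|u_j\|^2\Big)^{1/2}.\tag{3}$$

### B. Comparison with Classification

A *classifier* applies one map $h:\mathcal X\to[k]$ to each observation. The best classifier has accuracy $k^{-1}\int\max_jp_j\,d\sigma$. For large $n$ it is nearly optimal among all rules, a phenomenon that goes back to Hannan and Robbins [10]. We need a version uniform in $k$, which follows from a standard conditioning argument [11].

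**Lemma 1.** Let $w_j=p_j/\sum_lp_l$, with $w_j=1/k$ where the denominator vanishes, and let $\Delta_n=\sqrt{\log(en)/(2n)}$. Every rule satisfies
$$\Big|1-R_P(\psi)-\frac1N\sum_i\mathrm E\,w_{\psi_i(X)}(X_i)\Big|\le\Delta_n.$$
In particular, the best classifier has regret at most $\Delta_n$.

*Proof.* The law of $(\theta^*,X)$ is obtained from the model with i.i.d. uniform labels by conditioning on balanced counts. That event has probability $N!/(n!^kk^N)\ge(en)^{-k}$. The relative entropy of the conditioned law from the i.i.d. law is therefore at most $k\log(en)$.

In the i.i.d. model, the labels given $X$ are independent with laws $w(X_i)$. The chain rule and superadditivity against a product measure give
$$\sum_i\mathrm E\,D_{\rm KL}\big(\mathrm{law}(\theta^*(i)\mid X)\,\|\,w(X_i)\big)\le k\log(en).$$
Apply the inequalities of Pinsker and Jensen. ∎

## III. A Polynomial-Time Algorithm for Finite Alphabets

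### A. Computing Moments from Shuffled Batches

The results of this subsection hold on any $\mathcal X$. Put $M_m(P)=\sum_jp_j^{\otimes m}$. We estimate this tensor with roots of unity, as in Good's formula for cumulants [12]. What matters below is that the variance bound does not involve $k$.

**Lemma 2.** For every real symmetric $A\in L^2(\sigma^m)$ there is a statistic $U_A$ of $m$ independent batches such that, whenever $\sum_jP_j\le\sigma$,
$$\mathrm E\,U_A=\langle A,M_m(P)\rangle,\qquad\operatorname{Var}U_A\le11^mn^{m-2}\|A\|^2.$$

*Proof.* Index the $mN$ observations by $i$. Give observation $i$ the weight $\omega_i=e^{2\pi\mathrm it/m}$ if it lies in batch $t$. Set
$$V=\sum_{|I|=m}\Big(\prod_{i\in I}\omega_i\Big)A(X_I),\qquad U_A=\frac{(-1)^{m-1}}n\operatorname{Re}V.$$
The order within a batch is irrelevant, so we may regard the $X_i$ as independent with fixed laws $S_i\in\{P_1,\dots,P_k\}$.

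Treat the $P_j$ as commuting indeterminates, whose monomials act on arguments of $A$ by integration. Then
$$\prod_i(1+\omega_iS_i)=\prod_j\big(1-(-P_j)^m\big)^n.\tag{4}$$
The part of degree $m$ is $(-1)^{m-1}n\sum_jP_j^m$, which gives the mean.

For the variance, use the orthogonal Hoeffding decomposition $V-\mathrm EV=\sum_{J\ne\emptyset}V_J$. Let $|J|=r\le m$. Up to a unimodular factor, $V_J$ is an orthogonal projection of $\int A(X_J,y)\,\mu_J(dy)$, where $\mu_J$ is the part of degree $m-r$ of $\prod_{i\notin J}(1+\omega_iS_i)$.

The product (4) has no terms of degrees $1,\dots,m-1$. Hence $\mu_J$ is also the part of degree $m-r$ of the formal series $\prod_{i\in J}(1+\omega_iS_i)^{-1}$. This is a sum of $\binom{m-1}{r-1}\le2^m$ product probability measures with unimodular coefficients, and each of these measures is at most $\sigma^{m-r}$. Therefore
$$\mathrm E|V_J|^2\le4^m\,\mathrm E\int A(X_J,y)^2\,\sigma^{m-r}(dy).$$
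Since $\sum_iS_i\le mn\sigma$, summing over $J$ gives
$$\mathrm E|V-\mathrm EV|^2\le4^m\sum_{r=1}^m\frac{(mn)^r}{r!}\|A\|^2\le(4en)^m\|A\|^2.\qquad∎$$

If $A$ is the symmetrization of $f_1\otimes\dots\otimes f_m$, the lemma estimates
$$\sum_j\langle p_j,f_1\rangle\cdots\langle p_j,f_m\rangle.\tag{5}$$
In this case $m!V$ is the coefficient of $t_1\cdots t_m$ in $\prod_i(1+\omega_i\sum_bt_bf_b(X_i))$. It can be computed in $O(m^22^mN)$ operations.

### B. The Proposed Algorithm

Let $\mathcal X=[D]$. Set $\xi=\varepsilon/10$, $\lambda=\xi^6/3$ and $a=\lceil8\xi^{-2}\log(1/\xi)\rceil$. As in spectral methods for mixtures [13], we use slices of the third moment. Here they only supply low-dimensional spaces to search, so no rank condition is needed. Each of the first three steps uses fresh batches.

1. Estimate $\sum_jP_j(\{x\})$ within $1/D$ for every letter $x$, using $k$ times its empirical frequency. Let $\sigma(\{x\})$ be the estimate plus $1/D$.
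2. For each $x$, form a symmetric estimate of $\Gamma_x=\sum_jp_j(x)\,p_j\otimes p_j$ within $\lambda$ in operator norm. Let $V_x$ be the span of its eigenvectors with eigenvalue above $2\lambda$, and let $\Pi_x$ be the orthogonal projection onto $V_x$.
3. For each $x$ and each $v$ in a $\xi^2/2$-net of the unit ball of $V_x$, estimate within $\xi^2$ the score
$$S_x(v)=\sum_jp_j(x)\big(1-\|\Pi_xp_j-v\|^2/4\big)^a.$$
Keep $v$ if $\|v\|\ge2\xi$ and the estimate is at least $3\xi^2$.
4. Among the kept vectors, choose a maximal set $v_1,\dots,v_r$ with pairwise distances above $4\xi$. Output $h(x)=\arg\max_bv_b(x)$. If $r\notin[k]$, output a constant classifier.

**Theorem 1.** Let $0<\varepsilon\le1/2$, and let $P_1,\dots,P_k$ be arbitrary distributions on $[D]$. The algorithm uses at most $(2n)^{C/\varepsilon^7}(kD)^C$ batches and arithmetic operations. With probability at least $1-\varepsilon$, the risk of $h$ after renaming is within $\varepsilon$ of that of the best classifier, and so its regret is at most $\varepsilon+\Delta_n$.

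### C. Analysis of the Algorithm

Assume first that all estimates have the stated accuracy. Then $\sigma\ge\sum_jP_j$ and $\sigma(\mathcal X)=k+1\le2k$. The operator $\Gamma_x$ is positive semidefinite with trace at most 1. On unit vectors, its quadratic form exceeds $\lambda$ in $V_x$ and is at most $3\lambda$ in $V_x^\perp$. Hence
$$\dim V_x\le1/\lambda,\qquad p_j(x)\,\|p_j-\Pi_xp_j\|^2\le\xi^6.\tag{6}$$

*Every kept $v$ is within $2\xi$ of some $p_j$.* Its score is at least $2\xi^2$. Indices with $\|\Pi_xp_j-v\|>\xi$ contribute at most $(1-\xi^2/4)^a\le\xi^2$ in total. The remaining indices therefore satisfy $\sum p_j(x)\ge\xi^2$. Each has $\langle p_j,v/\|v\|\rangle\ge\xi$, so by (2) there are at most $\xi^{-2}$ of them. One has $p_j(x)\ge\xi^4$, and (6) gives the claim.

*Every $p_j$ with $\|p_j\|\ge3\xi$ is within $\xi$ of a kept vector.* Some letter has $p_j(x)\ge\|p_j\|^2\ge9\xi^2$. By (6), $\|p_j-\Pi_xp_j\|\le\xi^2/3$. The net point $v$ nearest to $\Pi_xp_j$ is thus within $\xi$ of $p_j$ and has norm at least $2\xi$. Its score is at least $9\xi^2(1-a\xi^4/16)\ge4\xi^2$, so it is kept.

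It follows that there are distinct indices $j(b)$ with $\|v_b-p_{j(b)}\|\le2\xi$, so $r\le k$. Also, every $p_j$ is within $5\xi$ of some $\tilde p_j\in\{0,v_1,\dots,v_r\}$. With $g=\max(0,v_1,\dots,v_r)$, we have pointwise
$$\max_jp_j\le g+\max_j|p_j-\tilde p_j|,\qquad p_{j(h)}\ge g-\max_b|v_b-p_{j(b)}|.$$
If $r=0$, only the first inequality is needed. By (3), the loss of accuracy relative to the best classifier is at most $\sqrt2(5\xi+2\xi)\le\varepsilon$. Lemma 1 gives the regret bound.

It remains to count resources. We have $p_j(x)=\langle p_j,f\rangle$ for $f=1_{\{x\}}/\sigma(\{x\})$, and $\|f\|\le\sqrt D$. In an orthonormal basis, the entries of $\Gamma_x$ are thus moments (5) of order three. In an orthonormal basis of $V_x$, each score is a sum of at most $(2/\lambda+1)^a$ moments of order at most $2a+1$, with coefficients bounded by 1. Each net has at most $(C/\xi^2)^{1/\lambda}$ points. Averaging the statistics of Lemma 2, and applying Chebyshev's inequality with a union bound, gives all the required accuracies within the stated resources. ∎

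## IV. Statistical Guarantees

### A. Regret Bounds

We return to a general $\mathcal X$. For a second tuple $Q$, let $\mathbb Q$ be its batch law and let $G_j$ be the analogue of $F_j$. For $0<\varepsilon\le1/2$ and a sufficiently large universal constant $C_0$, put
$$\delta=(2n)^{-C_0/\varepsilon^{20}}.$$

**Theorem 2.** Let $P,Q$ be any $k$-tuples of distributions with $\|\mathbb P-\mathbb Q\|_1\le\delta$. Then $Q$ can be renumbered so that
$$|R_P(\psi)-R_Q(\psi)|\le\varepsilon\qquad\text{for every rule }\psi.$$

**Theorem 3.** Let $\mathcal F$ be a known family of $L\ge2$ distributions, and suppose each $P_j$ is within $\delta/(6N)$ of a member of $\mathcal F$ in $\|\cdot\|_1$. If
$$T\ge C\delta^{-2}\big(k\log L+\log(1/\alpha)\big),$$
then there is a learner whose regret is at most $2\varepsilon$ with probability at least $1-\alpha$.

**Corollary 1.** Suppose the $P_j$ belong to a class with a known estimator that, from $m_0$ i.i.d. draws of any member, returns a distribution within $\delta/(6N)$ of it with probability at least $1-\alpha/k$. Then
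$$C\delta^{-2}\big(km_0\log(2N)+\log(1/\alpha)\big)$$
unlabeled batches suffice for regret at most $2\varepsilon$ with probability at least $1-2\alpha$.

For example, take Gaussians in $\mathbb R^d$ with arbitrary unknown means and covariances. For fixed $\varepsilon$, a number of batches polynomial in $n,k,d$ suffices, however much the Gaussians overlap.

**Theorem 4.** Fix $k\ge3$ and $D\ge2k$, and let $n\to\infty$ with $T=T(n)$. There is a learner whose expected regret tends to zero uniformly over all $P$ on $[D]$ if and only if $T/n^{k-2}\to\infty$. If $T=o(n^{k-2})$, every learner has worst-case expected regret at least $c/k^3-o(1)$.

The lower bound uses only $2k$ distributions. Taking $k\asymp\varepsilon^{-1/3}$ shows that, for small $\varepsilon$, the exponent of $n$ in Theorems 1 and 3 must be at least of order $\varepsilon^{-1/3}$.

### B. An Illustrative Example

The oracle can be far better than any classifier. Let $n=1$, and let the sources be the vertices of a complete graph. Each source emits a uniformly random incident edge. The learner sees the $\binom k2$ edges as arbitrary letters and does not know their endpoints.

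The pooled distribution is uniform, so it says nothing about the endpoints. Even with the endpoints known, every classifier errs at least half of the time. The oracle, however, can repeatedly find a vertex with only one remaining observed edge, assign that edge to it, and delete both. This resolves every edge outside the cycles of a random mapping. The expected number of vertices on cycles is $O(\sqrt k)$, so $R_P^*=O(k^{-1/2})$.

Let $\mathcal F$ consist of the uniform distributions on $k-1$ letters, so that $\log L\lesssim k\log k$. Theorem 3 gives risk $2\varepsilon+O(k^{-1/2})$ from $O_\varepsilon(k^2\log k)$ batches, without using the graph structure.

### C. Proofs

#### 1) Proof of Theorem 2

Take $\sigma=\sum_j(P_j+Q_j)$, which has mass $2k$. Let $\mathcal S$ be the list of all $2k$ densities, counted with multiplicity. Give $s\in\mathcal S$ the sign $\operatorname{sg}(s)=1$ if it comes from $P$, and $-1$ otherwise. Inequality (2) holds for the whole list, and for every $t\in\mathcal S$,
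$$\langle s,t\rangle\ge0,\qquad\sum_{s\in\mathcal S}\langle s,t\rangle=1.\tag{7}$$

The proof has four parts. Lemma 3 groups the densities of large norm into small clusters whose averages nearly agree in the two models. Lemma 4 shows that parts of small norm contribute little to any rule's accuracy. Lemma 5 shows that a batch rarely reveals which member of a cluster is missing. Lemma 6 then cancels a cluster average from $\mathbb P\approx\mathbb Q$, which allows us to compare the two versions of (1).

We start with the moments $\Lambda_m=M_m(P)-M_m(Q)$. Couple $m$ batches from the two models so that they agree with probability at least $1-m\delta$. Let $U,U'$ be the statistics of Lemma 2 with $A=\Lambda_m$. By Cauchy–Schwarz,
$$\|\Lambda_m\|^2=\mathrm E(U-U')\le\sqrt{m\delta}\,\big(2(11n)^{m/2}\|\Lambda_m\|+\|\Lambda_m\|^2\big).$$
Thus, whenever $m\delta\le1/4$,
$$\|\Lambda_m\|\le4\sqrt{m\delta}\,(11n)^{m/2}.\tag{8}$$

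Let $0<\eta\le1/2$, $0<\xi\le\eta^2/8$ and $\zeta=2\xi/\eta$. Join two members of $\mathcal S$ if their distance is at most $\xi$. A *cluster* is a connected component $K$ containing some $t_K$ with $\|t_K\|^2\ge\eta$.

**Lemma 3 (Clusters).**

(a) Each cluster has at most $2/\eta$ members and diameter at most $\zeta$. Moreover $\langle t,t'\rangle\ge\eta/2$ for all $t,t'\in K$.

(b) Suppose $\log(1/\delta)\ge C\eta^{-2}\log(1/\xi)\log(n/\eta)$. Then each cluster has equally many members from $P$ and from $Q$, and
$$\sum_K\Big\|\sum_{s\in K}\operatorname{sg}(s)\,s\Big\|_1\le k\xi.$$

*Proof.* (a) A member within $\eta/2$ of $t_K$ has inner product at least $\eta/2$ with it. By (7), there are at most $2/\eta$ such members. A connected set of $\lfloor2/\eta\rfloor+1$ members containing $t_K$ would lie within $\zeta\le\eta/4$ of $t_K$, which is impossible. The size and diameter bounds follow, and $\langle t,t'\rangle\ge\eta-2\zeta\ge\eta/2$.

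(b) We use interpolating polynomials, a familiar tool for comparing mixtures [14]. Property (7) keeps their degree independent of $k$.

Consider polynomials in the variables $\langle s,t\rangle$, $t\in\mathcal S$. Call the sum of the absolute coefficients the *weight*. It is submultiplicative and bounds the values of the polynomial on $\mathcal S$.

For $t\in K$, let $\mathcal N_t=\{t'\notin K:\langle t',t\rangle>\|t\|^2/2\}$. By (7), $|\mathcal N_t|\le4/\eta$. Define
$$\phi_t(s)=\Big(\frac{\langle s,t\rangle}{\|t\|^2}\Big)^a\prod_{t'\in\mathcal N_t}\frac{\langle s-t',t-t'\rangle}{\|t-t'\|^2}.$$
Then $\phi_t(t)=1$, and $\phi_t$ vanishes on $\mathcal N_t$. Each factor in the product has weight at most $3/\xi^2$. By (7),
$$\sum_{s\notin K}|\phi_t(s)|\le(3/\xi^2)^{4/\eta}\,2^{1-a}\,\frac2\eta\le\frac{\xi\eta}8$$
for a suitable integer $a\asymp\eta^{-1}\log(1/\xi)$.

Set $\Phi_K=1-\prod_{t\in K}(1-\phi_t)$. Using $e^y-1\le2y$ on $[0,1]$, we obtain
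$$\Phi_K=1\text{ on }K,\qquad\sum_{s\notin K}|\Phi_K(s)|\le\xi/2.\tag{9}$$
The polynomials $\Phi_K$ have degree at most some $m\asymp\eta^{-2}\log(1/\xi)$ and weight at most some $W$ with $\log W\lesssim m\log(1/\eta)$. Every monomial of $\Phi_K$ contains a variable $\langle s,t\rangle$ with $t\in K$.

Let $\beta^2=\sum_{l=1}^{m+1}\|\Lambda_l\|^2$. By (8) and the assumption on $\delta$, we have $W\beta\le\xi/4$. Hence $|\sum_s\operatorname{sg}(s)\Phi_K(s)|\le\xi/4$. By (9), the integer $\sum_{s\in K}\operatorname{sg}(s)$ is zero. In particular, there are at most $k$ clusters.

Next let $g_K=\sum_s\operatorname{sg}(s)\Phi_K(s)\,s$. A monomial of degree $l$ contributes the contraction of $\Lambda_{l+1}$ with $l$ members of $\mathcal S$, one of which is some $t\in K$. This contraction has norm at most $\|\Lambda_{l+1}[t]\|$, where $[t]$ denotes contraction with $t$ alone. The clusters are disjoint, so (2) gives
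$$\sum_K\|g_K\|^2\le W^2\sum_{l=1}^m\sum_{t\in\mathcal S}\|\Lambda_{l+1}[t]\|^2\le W^2\beta^2.$$
Thus $\sum_K\|g_K\|_1\le\sqrt{2k}\sqrt k\,W\beta\le k\xi/2$. By (9), removing the terms with $s\notin K$ costs at most another $k\xi/2$. ∎

**Lemma 4 (Faint parts).** If $0\le u_j\le p_j$ and $\int\max_ju_j\,d\sigma\le\gamma k$, then every rule satisfies
$$\frac1k\sum_j\iint\psi^j(x,\mathbf y)\,u_j(x)\,\sigma(dx)\,F_j(d\mathbf y)\le5\sqrt\gamma.$$

*Proof.* We may assume $\int\max_ju_j\,d\sigma=\gamma k$ with $0<\gamma\le1/4$. Independently mark observation $i$ with probability $(u_{\theta^*(i)}/p_{\theta^*(i)})(X_i)$. Let $H$ count the observations that are marked and correctly labeled. The left side is $\mathrm EH/N$.

Fix $I\subseteq[N]$ of size $r$. Form $X'$ by replacing the observations in $I$ with fresh i.i.d. draws of density $\max_ju_j/(\gamma k)$. Bounding each $u_j$ by the maximum shows that
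$$\Pr\{\text{all of }I\text{ is marked and correct}\}\le(\gamma k)^r\Pr\{\psi_I(X')=\theta^*_I\}.$$
Let $r_j$ be the number of occurrences of label $j$ in $\theta_I^*$. Given $X'$ and the labels outside $I$, all arrangements of $\theta^*_I$ are equally likely. The last probability is therefore at most $\mathrm E\prod_jr_j!/r!$. The hypergeometric formula gives
$$\mathrm E\prod_jr_j!=\binom Nr^{-1}\sum_{r_1+\dots+r_k=r}\prod_jr_j!\binom n{r_j}\le\binom Nr^{-1}\binom{r+k-1}rn^r.$$
Summing over $I$,
$$\mathrm E\binom Hr\le\frac{(\gamma N)^r}{r!}\binom{r+k-1}r.$$
With $z=\sqrt\gamma$, we have $\binom{r+k-1}r\le z^{-r}(1-z)^{-k}$. Summing over $r$ gives $\mathrm E2^H\le e^{zN}(1-z)^{-k}\le e^{3zN}$. Jensen's inequality finishes the proof. ∎

Densities that are close in $L^2(\sigma)$ can be far apart in total variation, because $\sigma$ has mass $2k$. The next lemma shows that many such differences hide one another.

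**Lemma 5 (Masking).** Let $\mathcal E$ be a family of disjoint pairs $\{j,l\}\subseteq[k]$, each with $\|p_j-p_l\|\le\zeta$ and $\langle p_j,p_l\rangle\ge\kappa$, where $0<\kappa\le1$. Then
$$\sum_{\{j,l\}\in\mathcal E}\|F_j-F_l\|_1\le3k\zeta^{1/5}/\kappa.$$

*Proof.* For $e=\{j,l\}$, let $\tau_e=\|P_j-P_l\|_1/2$. Then $1-\tau_e=\int\min(p_j,p_l)\,d\sigma\ge\kappa$. Since $\|F_j-F_l\|_1\le2\tau_e$, pairs with $\tau_e<\zeta^{1/5}$ contribute at most $k\zeta^{1/5}$. Discard them.

For each remaining pair, separate the common part by writing
$$P_j=(1-\tau_e)A_e+\tau_eB_{e,0},\qquad P_l=(1-\tau_e)A_e+\tau_eB_{e,1},$$
where $B_{e,0},B_{e,1}$ are mutually singular probability measures. Their densities satisfy $\|b_{e,0}\|^2+\|b_{e,1}\|^2\le\zeta^{8/5}$. By (3),
$$\int\max_{e,c}b_{e,c}\,d\sigma\le k\zeta^{4/5}.\tag{10}$$

Put $\bar B_e=(B_{e,0}+B_{e,1})/2$. The law $P_jP_l$ is a mixture that gives weight $2\tau_e(1-\tau_e)$ to $A_e\bar B_e$. Let $J$ contain each remaining pair independently with this probability, and set
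$$d_e(J)=\tfrac12\Big\|(B_{e,0}-B_{e,1})\prod_{e'\in J\setminus\{e\}}\bar B_{e'}\Big\|_1.$$
The difference $F_l-F_j$ is $\tau_e(B_{e,0}-B_{e,1})$ times a product of probability measures. That product includes $P_{j'}P_{l'}$ for every other pair $\{j',l'\}$. Expanding these mixtures and dropping probability factors gives
$$\|F_j-F_l\|_1\le2\tau_e\,\mathrm E\,d_e(J)\le\kappa^{-1}\,\mathrm E\big[d_e(J)1_{\{e\in J\}}\big].\tag{11}$$

Fix a nonempty $J$. Choose independent uniform bits $c_e$, draw one point from each $B_{e,c_e}$ with $e\in J$, and list the points in random order as $Z$. Then $d_e(J)$ is the total variation distance between the two laws of $Z$ given $c_e$. Let $b$ be the average of the $2|J|$ densities involved. Pinsker's inequality and the independence of the bits give
$$\tfrac12\sum_{e\in J}d_e(J)^2\le\sum_{e\in J}I(c_e;Z)\le I(c;Z)\le\mathrm E\,D_{\rm KL}\big(\mathrm{law}(Z\mid c)\,\|\,b^{\otimes|J|}\big).$$

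We bound the last term sequentially, as in Stam's analysis of sampling without replacement [15]. In the chain rule, also condition on which pairs have already been used, which can only increase the bound. When $u$ pairs remain, the next point has density $b_u$, the average of $b_{e,c_e}$ over a uniform $u$-subset of $J$.

At each $x$, the terms of this average have mean $b(x)$ and nonpositive covariances. Their second moments are at most $b(x)\max_{e,c}b_{e,c}(x)$. By (10), $\mathrm E\chi^2(b_u\|b)\le k\zeta^{4/5}/u$. Since $D_{\rm KL}\le\log(1+\chi^2)\le\sqrt{\chi^2}$,
$$\tfrac12\sum_{e\in J}d_e(J)^2\le\sum_{u=1}^k\sqrt{k\zeta^{4/5}/u}\le2k\zeta^{2/5}.$$
Thus $\sum_{e\in J}d_e(J)\le2k\zeta^{1/5}$. Summing (11) proves the lemma. ∎

**Lemma 6 (Cancellation).** Let $S$ be a distribution, and let $f:\mathcal X\to[0,1]$ satisfy $\int f\,dS\ge\kappa>0$. Let $F,G$ each be a product of $N-1$ distributions, over which the means of $f$ sum to at most $n$. Then
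$$\|F-G\|_1\le2e^{3n/\kappa^2}\,\|S(F-G)\|_1^{1/2}.$$

*Proof.* Put $g=f/\int f\,dS$. Let $\partial$ be the linear operator that deletes one point $x$ of a multiset with weight $g(x)$, summed over the choices of point. It obeys the product rule, and $\partial S=1$.

Set $H=F-G$ and $Z=SH$. Then $\partial^rZ=r\,\partial^{r-1}H+S\,\partial^rH$ and $\partial^NH=0$. Telescoping gives
$$H=\sum_{r=1}^N\frac{(-S)^{r-1}\,\partial^rZ}{r!}.$$
The operator $\partial^r/r!$ deletes each choice of $r$ points with weight equal to the product of their $g$-values. Since $|Z|\le SF+SG$,
$$\|H\|_1\le\int\prod_{x\in\mathbf y}(1+g(x))\,|Z|(d\mathbf y)\le\|Z\|_1^{1/2}\Big(\int\prod_{x\in\mathbf y}(1+g(x))^2\,(SF+SG)(d\mathbf y)\Big)^{1/2}.$$
Finally, $(1+g)^2\le1+3f/\kappa^2$. By independence, the last integral is at most $2e^{3(n+1)/\kappa^2}\le2e^{6n/\kappa^2}$. ∎

*Completion of the proof.* Choose $\eta=\frac12(\varepsilon/10)^4$. Choose $n_0\asymp\varepsilon^{-3}$ so that $\Delta_n\le\varepsilon/4$ for $n\ge n_0$. Set $\xi=\exp(-C_1n_0/\eta^2)$ with $C_1$ a large universal constant. Then
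$$\eta^{-2}\log(1/\xi)\log(n/\eta)\lesssim\varepsilon^{-20}\log(2n).$$
For large enough $C_0$, Lemma 3(b) applies and $\delta\le\xi$.

Renumber $Q$ so that, for each cluster $K$, $p_j\in K$ exactly when $q_j\in K$. Let $\mathcal V\subseteq[k]$ be the set of indices in clusters. Then
$$\|p_j-q_j\|\le\zeta\le\sqrt\eta\quad(j\in\mathcal V),\qquad\|p_j\|,\|q_j\|\le\sqrt\eta\quad(j\notin\mathcal V).\tag{12}$$

*Case $n\ge n_0$.* Put $p=\sum_jp_j$ and $q=\sum_jq_j$. Let $w,w'$ be the weights of Lemma 1 for $P,Q$. Then
$$p\,|w_j-w_j'|\le|p_j-q_j|+|p-q|.$$
Comparing one random point of a batch gives $\|p-q\|_1\le k\delta$. By (12) and nonnegativity, $\|p_j-q_j\|^2\le2\eta$ for every $j$. Now apply Lemma 1 in both models, change the batch law at a cost of at most $\delta$, and use (3). This yields
$$|R_P(\psi)-R_Q(\psi)|\le2\Delta_n+2\sqrt\eta+2\delta\le\varepsilon.$$

*Case $n<n_0$.* For $j\in\mathcal V$, let $K(j)$ be the set of indices in its cluster, so $|K(j)|\le1/\eta$. Let $\bar P_j,\bar Q_j$ be the averages of $P_l,Q_l$ over $l\in K(j)$. Since $\mathbb P=P_lF_l$ for every $l$,
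$$\|\bar P_jF_j-\mathbb P\|_1\le\frac1{|K(j)|}\sum_{l\in K(j)}\|F_j-F_l\|_1.$$
The pairs within clusters split into at most $1/\eta$ families of disjoint pairs. To see this, number the indices within each cluster and color a pair by its sum modulo the number of those indices. Lemma 5 with $\kappa=\eta/2$ now gives
$$\frac1k\sum_{j\in\mathcal V}\|\bar P_jF_j-\mathbb P\|_1\le6\zeta^{1/5}/\eta^2.$$
The same bound holds for $Q$. We also have
$$\bar P_j(F_j-G_j)=(\bar P_jF_j-\mathbb P)+(\mathbb P-\mathbb Q)+(\mathbb Q-\bar Q_jG_j)+(\bar Q_j-\bar P_j)G_j,$$
and Lemma 3(b) gives $\sum_{j\in\mathcal V}\|\bar P_j-\bar Q_j\|_1\le k\xi$.

Apply Lemma 6 with $S=\bar P_j$, $f=t_K$ and $\kappa=\eta/2$. Its hypotheses follow from Lemma 3(a) and (7). By Cauchy–Schwarz, for $C_1$ large enough,
$$\frac1k\sum_{j\in\mathcal V}\|F_j-G_j\|_1\le2e^{12n_0/\eta^2}\big(12\zeta^{1/5}/\eta^2+2\xi\big)^{1/2}\le\varepsilon/2.\tag{13}$$

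Let $u_j=(p_j-q_j)_+$ for $j\in\mathcal V$, and $u_j=p_j$ otherwise. By (3) and (12), Lemma 4 applies with $\gamma=\sqrt{2\eta}$. The $u_j$ therefore contribute at most $5(2\eta)^{1/4}=\varepsilon/2$ to (1). The remainder $p_j-u_j$ is at most $q_j$ and vanishes for $j\notin\mathcal V$. By (13),
$$1-R_P(\psi)\le\frac\varepsilon2+\frac1k\sum_{j\in\mathcal V}\iint\psi^j\,dQ_j\,dF_j\le\varepsilon+1-R_Q(\psi).$$
Exchanging $P$ and $Q$ finishes the proof. ∎

#### 2) Proofs of Theorem 3 and Corollary 1

Apply Yatracos's minimum distance estimator to the $L^k$ batch laws generated by $\mathcal F^k$. By [16, Theorem 6.3], the selected law $\mathbb Q$ satisfies
$$\|\mathbb Q-\mathbb P\|_1\le3\min_{Q'\in\mathcal F^k}\|\mathbb Q'-\mathbb P\|_1+4\max_A|\hat{\mathbb P}(A)-\mathbb P(A)|.$$
Here $\hat{\mathbb P}$ is the empirical law of the batches, and $A$ ranges over the at most $L^{2k}$ sets on which one candidate density exceeds another.

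Replacing the $N$ factors one at a time bounds the first term by $\delta/2$. By Hoeffding's inequality, the second term is at most $\delta/2$ with probability at least $1-\alpha$. Output an oracle rule $\psi_Q$ for the selected tuple. After renumbering, two applications of Theorem 2 give
$$R_P(\psi_Q)\le R_Q^*+\varepsilon\le R_P^*+2\varepsilon.$$

For the corollary, set aside $m_0$ batches. Run the given estimator on all $N^{m_0}$ ways of selecting one point from each, and let $\mathcal F$ be the list of outputs. For every $j$, one selection consists of i.i.d. draws from $P_j$. So $\mathcal F$ satisfies the hypothesis of Theorem 3 with probability at least $1-\alpha$. Apply that theorem to the remaining batches. ∎

#### 3) Proof of Theorem 4

*Sufficiency.* Use Lemma 2 with $\sigma$ equal to $k$ times counting measure. It estimates the entries of $M_1(P),\dots,M_k(P)$ with variance $O_k(n^{k-2}/T)=o(1)$.

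By Newton's identities, these tensors determine the polynomial $f\mapsto\prod_j\int f\,dP_j$. By unique factorization and normalization, they determine the $P_j$ up to order. Compactness then shows that a tuple $Q$ with best-fitting moments is uniformly consistent up to order. By Lemma 1, the classifier $\arg\max_jQ_j(\{x\})$ has uniformly vanishing expected regret.

*Necessity.* We compare two rotations of a regular polygon, in the spirit of moment lower bounds for multireference alignment [17]. Let $\nu$ be uniform on $\mathbb Z_{2k}$, let $\varphi_x=(x+\frac12)\pi/k$, and define
$$P_j=\Big(1+\tfrac12\cos\big(\varphi-\tfrac{2j\pi}k\big)\Big)\nu,\qquad Q_j=\Big(1+\tfrac12\cos\big(\varphi-\tfrac{(2j+1)\pi}k\big)\Big)\nu.$$

First, no rule is good for both models. Label $j$ maximizes the weight of Lemma 1 on the letters $\{2j-1,2j\}$ under $P$, and on $\{2j,2j+1\}$ under $Q$. Any other label loses at least
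$$\frac{\cos(\pi/2k)-\cos(3\pi/2k)}{2k}\gtrsim k^{-3}.$$
Fix a renaming for each model. Each output label is then optimal in both models for at most one letter. So at least half of the letters have no label that is optimal in both. Each $X_i$ is uniform, and Lemma 1 shows that the two regrets of any rule sum to at least
$$ck^{-3}-2\Delta_n-\|\mathbb P-\mathbb Q\|_1.\tag{14}$$

Next, we compare the batch laws. Let $z=e^{\mathrm i\varphi}\nu$. Rotating all the centers by an angle turns $\prod_jP_j$ into a trigonometric polynomial of degree $k$ in that angle, with period $2\pi/k$. Only the frequencies $0,\pm k$ occur, and therefore
$$\Xi:=\prod_jQ_j-\prod_jP_j=\pm4^{1-k}\operatorname{Re}z^k.$$
For $t\in[0,1]$, let $S_t=\prod_jP_j+t\Xi$. Then $S_t\ge2^{-k}\nu^k$.

For small $h$, the law $S_{t+h}^n$ can be generated in three stages. Draw $B\sim\mathrm{Bin}(n,2^{-k})$, draw a multiset from $(\nu^k+2^kh\Xi)^B$, and add further points whose law given $B$ does not depend on $h$. Given $B=b\ge1$, the score of the second stage at $h=0$ is
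$$\pm\,2^{2-k}\,b\binom{kb}k^{-1}\operatorname{Re}\sum_{I\subseteq[kb],\,|I|=k}\ \prod_{i\in I}e^{\mathrm i\varphi_{X_i}},$$
where the $X_i$ are i.i.d. from $\nu$. The summands are orthonormal, so its second moment is at most $b^2/\binom{kb}k\le b^{2-k}$.

By data processing, the Fisher information of $t\mapsto S_t^n$ is at most $\mathrm E[B^{2-k};B\ge1]=O_k(n^{2-k})$. Integrating over $t$ shows that the squared Hellinger distance between $\mathbb P$ and $\mathbb Q$ is $O_k(n^{2-k})$. Since $k\ge3$, the quantity (14) is $ck^{-3}-o(1)$.

The two expected regrets of a learner sum to at least (14) times the overlap $\int\min(d\mathbb P^{\otimes T},d\mathbb Q^{\otimes T})$. This overlap stays bounded away from zero along any subsequence with $T=O(n^{k-2})$. It tends to 1 if $T=o(n^{k-2})$. Both lower bounds follow. ∎

**Remark.** The same pair justifies the claim about estimation in the introduction. Use the construction with $k_0$ distributions and $n_0$ draws from each, and regard every draw as a separate source. This gives $n=1$ and $k=k_0n_0$. Testing against $e^{\mathrm i\varphi}$ shows that $\|P_j-Q_l\|_1\ge1/(2k_0)$ for all $j,l$. Yet distinguishing the two models takes $\Omega_{k_0}(k^{k_0-2})$ batches. So for $n=1$, the exponent of $k$ required for estimation grows without bound as the target error shrinks, whereas Theorem 3 gives exponent one for matching at every fixed accuracy.
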